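# A penalty proof of the convergence theorem for the Nesterov–Shpirko subgradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Nesterov and Shpirko on their primal-dual subgradient method for Linear Conic Problems, with all constants unchanged. We read the method as a descent process for the quadratic penalty function of the primal problem. Adding up the increments of this function gives the bound on the duality gap, with no solvability assumption. If there is an optimal primal-dual pair with zero gap, as in the original statement, completing one square gives the other three estimates. The proof uses neither a minimax theorem nor the duality theory of self-concordant barriers.

**Keywords:** Convex optimization, subgradient methods, conic problems, quadratic penalty, primal recovery.

## 1 Introduction

**1. Motivation.** Nesterov and Shpirko [1] proposed a method for conic problems whose iterations are very cheap on sparse data. It applies Polyak's switching strategy [2] to the dual problem, and builds a primal solution from the steps that reduce infeasibility. Their Theorem 1 bounds the number of objective steps, the duality gap, the complementarity error, and the primal residual.

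The proof in [1] has three stages. A minimax argument describes the functional constraints. Their subgradients are bounded by passing to the conjugate barrier and applying the Theorem on Recession Direction. Finally, the distance to a dual optimum is followed along the iterations, and the optimum is eliminated again to obtain the duality gap.

Later analyses of switching methods also recover Lagrange multipliers; see [3, Theorem 2] for bounded domains, [4] for predefined step sizes, and [5] for strongly convex problems. They concern other step-size rules, and we know of no other proof of the four estimates of [1].

In this note we look at the method from the primal side, where it is a descent scheme for one quadratic function. A feasibility step decreases this function by at least a fixed amount, and an objective step raises the penalty parameter. This removes the following parts of the argument.

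- The minimax step is replaced by the definition of the dual cone.
- The conjugate barrier, logarithmic homogeneity, and the recession theorem are replaced by one elementary inclusion, proved below.
- The analysis of an iteration involves no optimal point. The gap estimate is immediate, and the optimal pair enters through a single substitution at the end.

The ingredients have a history. Reading row-action steps as coordinate steps for a quadratic function of the multipliers goes back to Hildreth [6]. Bounding the squared norm of the iterate first, and comparing it with a solution afterwards, is the pattern of Novikoff's perceptron proof [7]. For dual subgradient methods without switching, the origin is used as a comparison point for primal recovery in [8, Proposition 6]. Related primal readings of first-order methods, and penalty schemes with a growing parameter, appear in [9, 10]. Our inequalities (2.13) and (2.14) also have equivalent forms inside the proof in [1], where both come from its inequality (2.25). The contribution of this note is the shorter route to them.

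**2. Contents.** In Section 2 we recall the method and prove the theorem. In Section 3 we record two by-products of the proof: estimates that need only a feasible pair, and additional freedom in the feasibility steps.

**3. Notation and generalities.** All spaces are finite-dimensional. We write $E^*$ for the dual of $E$, $A^*$ for the adjoint of $A$, and $\|\cdot\|$ for the Euclidean norm in $R^m$. The cone dual to $K$ is $K^*=\{s:\ \langle s,x\rangle\ge 0\ \ \forall x\in K\}$.

Let $\Phi$ be a self-concordant barrier for a closed convex cone $C$. We use only that $\Phi$ is a convex $C^3$-function on $\operatorname{int}C$, that it tends to $+\infty$ at the boundary, and that its restrictions $\varphi$ to lines satisfy $|\varphi'''|\le 2(\varphi'')^{3/2}$. These properties give the classical Dikin inclusion [11, Theorem 2.1.1]:

$$
d\in\operatorname{int}C,\quad \langle v,\nabla^2\Phi(d)v\rangle\le 1\quad\Longrightarrow\quad d+v\in C. \tag{1.1}
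$$

For completeness, here is the standard argument. Let $\varphi(\alpha)=\Phi(d+\alpha v)$. Since $C$ is closed, we may assume that $\epsilon=1-\varphi''(0)>0$. The function $w=(\varphi''+\epsilon)^{-1/2}$ satisfies $w(0)=1$ and $|w'|\le1$. Hence $\varphi''(\alpha)\le(1-\alpha)^{-2}$ for those $\alpha\in[0,1)$ at which $\varphi$ is defined. So $\varphi$ cannot blow up at any $\alpha\in[0,1)$, and $d+v\in C$.

## 2 The subgradient method as a penalty scheme

Let $K=K_1\times\dots\times K_n\subset E$, where the $K_j$ are nonzero closed convex pointed cones. Let $A=(A_1,\dots,A_n):E\to R^m$, $c\in E^*$, and $0\ne b\in R^m$. Consider the pair of problems

$$
\inf_{x\in K}\{\langle c,x\rangle:\ Ax=b\},\qquad \sup_{y\in R^m}\{\langle b,y\rangle:\ c-A^*y\in K^*\}. \tag{2.1}
$$

Three of the four estimates refer to an *optimal pair with zero gap*, that is, to points $x^*,y^*$ with

$$
x^*\in K,\quad Ax^*=b,\quad s^*\stackrel{\rm def}{=}c-A^*y^*\in K^*,\quad \langle c,x^*\rangle=\langle b,y^*\rangle\stackrel{\rm def}{=}f^*. \tag{2.2}
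$$

This is the setting of [1, (2.5)–(2.6)].

For each $j$, fix $d^j\in\operatorname{int}K_j^*$ and a self-concordant barrier $F_j^*$ for $K_j^*$. Put

$$
\sigma_j=\lambda_{\max}^{1/2}\big(A_j\nabla^2F_j^*(d^j)A_j^*\big),\qquad \hat d=(\sigma_1d^1,\dots,\sigma_nd^n). \tag{2.3}
$$

The method divides by $\sigma_j$, so these numbers are taken to be positive.

Let $U$ be the set of all $u\in K$ that have a single nonzero block and satisfy $\langle\hat d,u\rangle=1$. Since $\hat d\in\operatorname{int}K^*$, this set is compact, and its nonnegative combinations form $K$. Define

$$
g(y)=\max_{u\in U}\langle A^*y-c,u\rangle, \tag{2.4}
$$

and let $u(y)$ be any maximizer. A linear function belongs to $K^*$ exactly when it is nonnegative on $U$. Therefore

$$
g(y)\le\theta\quad\Longleftrightarrow\quad c-A^*y+\theta\hat d\in K^*. \tag{2.5}
$$

In [1], $g(y)$ is defined, block by block, as the least $\theta$ satisfying the right-hand condition. So (2.4) is the same function, and $Au(y)$ is the vector called $g'(y)$ there.

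**Lemma 1** *For every $u\in U$ we have $\|Au\|\le1$.*

**Proof:**
Let $u^j$ be the nonzero block of $u$, and let $\|z\|\le1$. By (2.3), inclusion (1.1) applies to $v=-A_j^*z/\sigma_j$. Thus $\sigma_jd^j-A_j^*z\in K_j^*$. Evaluating this function at $u^j$ gives $\langle Au,z\rangle\le\langle\hat d,u\rangle=1$. □

Fix $h>0$ and put $\tau=h/\|b\|$. The method of [1] starts at $y_0=0$ and iterates

$$
\begin{array}{lll}
\textbf{(F)} & \text{if } g(y_k)\le h: & y_{k+1}=y_k+\tau b,\\[2pt]
\textbf{(G)} & \text{if } g(y_k)> h: & y_{k+1}=y_k-g(y_k)\,Au(y_k).
\end{array} \tag{2.6}
$$

Let $\mathcal F_N$ and $\mathcal G_N$ be the sets of indices $k\in\{0,\dots,N\}$ of the two types. Denote their sizes by $N_f$ and $N_g$, so that $N_f+N_g=N+1$. When $N_f\ge1$, the output is

$$
\bar x_N=\frac1{\tau N_f}\sum_{k\in\mathcal G_N}g(y_k)u(y_k),\qquad \bar y_N=\frac1{N_f}\sum_{k\in\mathcal F_N}y_k,\qquad \bar s_N=c-A^*\bar y_N. \tag{2.7}
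$$

We have $\bar x_N\in K$, and $\bar s_N+h\hat d\in K^*$ by (2.5).

Now let us write the same process in primal terms. Start from $x_0=0$ and $t_0=0$. At a step (F), add $\tau$ to $t_k$ and keep $x_k$. At a step (G), add $g(y_k)u(y_k)$ to $x_k$ and keep $t_k$. Then $x_k\in K$ and $y_k=t_kb-Ax_k$ for all $k$. The function to follow is

$$
P(x,t)=\langle c,x\rangle+\tfrac12\|tb-Ax\|^2. \tag{2.8}
$$

Note that $P(tx,t)/t=\langle c,x\rangle+\frac t2\|b-Ax\|^2$ is the usual quadratic penalty function. The gradient of $P$ in $x$ at $(x_k,t_k)$ is the slack $s_k\stackrel{\rm def}{=}c-A^*y_k$. So (G) is a step along the steepest direction in $U$, and (F) raises the penalty parameter once no direction in $U$ has slope below $-h$.

**Theorem 1** (Nesterov and Shpirko [1]) *Let $N\ge0$. If $N_f\ge1$, then*

$$
\langle c,\bar x_N\rangle-\langle b,\bar y_N\rangle\le\tfrac12h\|b\|. \tag{2.9}
$$

*Assume now (2.2), and put $\hat D=2\left(\frac{\langle\hat d,x^*\rangle}{\|b\|}+1\right)$. Then*

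$$
N_f\ge\frac1{\hat D}\left(N+1-\frac{\|y^*\|^2}{h^2}\right). \tag{2.10}
$$

*If, in addition, $N+1>\|y^*\|^2/h^2$, then $N_f\ge1$ and*

$$
\langle \bar s_N,x^*\rangle+\langle s^*,\bar x_N\rangle\le h\|b\|, \tag{2.11}
$$

$$
\frac{\|b-A\bar x_N\|}{\|b\|}\le\sqrt{\frac{\hat D}{N_f}}+\frac{\|y^*\|}{hN_f}. \tag{2.12}
$$

*In particular, under (2.2) the primal residual tends to zero as $N\to\infty$.*

**Proof:**
Write $x,t,y$ for $x_{N+1},t_{N+1},y_{N+1}$. Thus $t=\tau N_f$ and $h^2N_f=th\|b\|$. If $N_f\ge1$, then $x=t\bar x_N$ and $y=t(b-A\bar x_N)$.

**1.** A step (F) changes $P$ by $\tau\langle b,y_k\rangle+\frac12h^2$. A step (G), with $\gamma=g(y_k)>h$ and $u=u(y_k)$, changes it by

$$
\gamma\langle s_k,u\rangle+\tfrac12\gamma^2\|Au\|^2\ \le\ -\gamma^2+\tfrac12\gamma^2\ \le\ -\tfrac12h^2,
$$

in view of (2.4) and Lemma 1. Since $P(0,0)=0$, summation gives

$$
\langle c,x\rangle+\tfrac12\|y\|^2\ \le\ \tau\sum_{k\in\mathcal F_N}\langle b,y_k\rangle+\tfrac12h^2(N_f-N_g). \tag{2.13}
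$$

Dropping $\|y\|^2$ and $N_g$ and dividing by $t$, we get (2.9).

**2.** By (2.2) and $Ax=tb-y$,

$$
\langle c,x\rangle=tf^*+\langle s^*,x\rangle-\langle y^*,y\rangle,\qquad \langle b,y_k\rangle=f^*-\langle s_k,x^*\rangle.
$$

Substitute these into (2.13). The terms $tf^*$ cancel, and completing the square gives

$$
\|y-y^*\|^2+M+2\Delta\ \le\ 2h^2N_f, \tag{2.14}
$$

where $M=h^2(N+1)-\|y^*\|^2$ and $\Delta=\langle s^*,x\rangle+\tau\sum_{k\in\mathcal F_N}\langle s_k,x^*\rangle$. We have $\langle s^*,x\rangle\ge0$, and by (2.5), $\langle s_k,x^*\rangle\ge-h\langle\hat d,x^*\rangle$ for $k\in\mathcal F_N$. Hence

$$
\|y-y^*\|^2+M\ \le\ \hat Dh^2N_f. \tag{2.15}
$$

Dropping the square in (2.15) gives (2.10). Now let $M>0$, so that $N_f\ge1$. Then (2.14) gives $\Delta\le th\|b\|$, which is (2.11) multiplied by $t$. Finally, (2.15) gives $\|y\|\le h\sqrt{\hat DN_f}+\|y^*\|$, which is (2.12) multiplied by $hN_f$. □

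## 3 Two by-products

**1. Feasible pairs.** In [1], the existence of $x^*$ is inferred from solvability of the dual problem. For general cones this inference needs a regularity condition. For example, minimize $X_{11}$ over positive semidefinite $2\times2$ matrices with $X_{12}=1$. The infimum $0$ is not attained, although the dual problem has the solution $y=0$. Since the estimates are expressed through $x^*$, we stated its existence explicitly in (2.2). The same proof also covers problems without an optimal pair.

**Corollary 1** *Let $x^*$ and $y^*$ be any feasible points of the two problems (2.1). Put $s^*=c-A^*y^*$ and $\delta=\langle c,x^*\rangle-\langle b,y^*\rangle\ge0$. Then the conclusions of Theorem 1 hold with $\hat D$ replaced by $\hat D+\frac{2\delta}{h\|b\|}$, and with $\delta$ added to the right-hand side of (2.11).*

**Proof:**
In the two identities of part 2, $f^*$ becomes $\langle b,y^*\rangle$ and $\langle c,x^*\rangle$, respectively. This adds $2t\delta=\frac{2\delta}{h\|b\|}\,h^2N_f$ to the right-hand sides of (2.14) and (2.15). The remaining steps are unchanged. □

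Thus the primal residual tends to zero whenever both problems are feasible.

**2. Other feasibility steps.** The proof uses only that a step (G) keeps $t_k$ fixed, keeps the primal point in $K$, and decreases $P$ by at least $\frac12h^2$. This gives the following statement.

**Corollary 2** *Replace step (G) by any rule that sets $t_{k+1}=t_k$, chooses $x_{k+1}\in K$ with*

$$
P(x_{k+1},t_k)\le P(x_k,t_k)-\tfrac12h^2,
$$

*and sets $y_{k+1}=t_kb-Ax_{k+1}$. Then Theorem 1 and Corollary 1 hold, under their respective assumptions, for $\bar x_N=x_{N+1}/t_{N+1}$.*

For instance, the original step (G) may be followed by any number of coordinate or block steps that decrease $P(\cdot,t_k)$ over $K$. These steps may also reduce components of $x$, as in Hildreth's method [6]. There is no need to check that they bring $y_k$ closer to $y^*$.
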